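# Optimal Generalization Certificates and Learning Curves for Adversarially Robust Bayesian Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust posteriors have been certified for linear regression. This paper treats arbitrary distributional predictors, including Gaussian processes, under attacks bounded in any norm, and compares them with the best robust predictor among all functions. First, we bound the entropy that survives an attack by the volume of the smallest caps of the perturbation ball. Second, we derive a generalization certificate that holds for all posteriors simultaneously and has no prior or model complexity term. Third, we determine the minimax excess adversarial risk for bounded input densities, up to constants, for every norm in dimension $d\ge4$. It is $(n\delta^d)^{-2/(d+1)}$ for $\ell_2$ attacks of radius $\delta$ and $(n\delta^d)^{-1/d}$ for $\ell_\infty$ attacks. A robust Gaussian process posterior attains it with no smoothness assumption, and the rate in $n$ cannot be improved even when the regression function is linear and known. Finally, after averaging over the attack radius, the same rate holds up to a logarithm for *every* distribution of bounded support, and is again optimal. No such guarantee is possible without an adversary.

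## 1 Introduction

Adversarial training fits a model to worst-case perturbations of its inputs. Its generalization is usually explained through the size of the model class, measured by Rademacher complexity (Yin et al., 2019; Xiao et al., 2024) or by VC dimension, for which optimal bounds are now known (Montasser, 2026; Hanneke and Shaeiri, 2026). These results compare the learner with the best member of a restricted class. They do not say how far it is from the best robustness that the data distribution permits.

On the probabilistic side, Sabanayagam et al. (2025) introduced a robust posterior built from the adversarial loss and gave PAC-Bayesian certificates for linear regression. Their bounds assume a linear data model and contain a term that does not decrease with the sample size. They also point out that Gaussian processes (GPs) have no robust counterpart. For nonparametric models, the known minimax theory (Peng and Yang, 2024, 2025) assumes smoothness and includes the unavoidable damage of the attack in the risk, so at a fixed radius it gives no rate of approach to the optimum. This leaves a basic question:

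*How fast can a posterior approach the best possible adversarial risk, and can its risk be certified from the training data alone?*

For clean risk there is no rate without smoothness, even for uniform inputs (Devroye, 1982; Györfi et al., 2002, Chapter 3). For adversarial risk we show that there is a rate, and that the shape of the perturbation ball determines it. Let $\omega(s)$ be the greatest depth to which a hyperplane can cut the unit ball while removing at most a fraction $s$ of its volume. The rate is $\omega(1/(n\delta^d))$.

| Attack norm | Bounded input density, fixed radius (Theorems 4.3, 4.5) | Any distribution, averaged radius (Theorem 4.4) |
|---|---|---|
| any norm | $\omega(1/N)$ | $\omega(\log n/N)$ |
| $\ell_p$, $2\le p<\infty$ | $N^{-2/(d+1)}$ | $(\log n/N)^{2/(d+1)}$ |
| $\ell_p$, $1\le p\le2$ | $N^{-p/(p+d-1)}$ | $(\log n/N)^{p/(p+d-1)}$ |
| $\ell_\infty$ | $N^{-1/d}$ | $(\log n/N)^{1/d}$ |

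*Table 1: Excess adversarial risk of the robust posterior, for $d\ge4$ and $N=n\delta^d$. The middle column is minimax optimal up to constants. The right column is optimal up to a factor $(\log n)^{2/(d+1)}$.*

Our **contributions** are the following.

(i) In Section 3 we define a robust posterior for GP priors, with a temperature set by a quadratic program.

(ii) In Section 4.1 we prove an entropy bound, free of logarithms, for arbitrary unions of translates of a norm ball.

(iii) In Section 4.2 we certify every posterior under every distribution. The complexity term is the slope of the training loss as a function of the attack radius.

(iv) In Sections 4.3 and 4.4 we prove the rates of Table 1 and the lower bounds.

Section 5 gives examples, including rates that depend only on the intrinsic dimension. Section 6 discusses related work and limitations.

## 2 Preliminaries

**Notation.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $K$ and dual norm $\|\cdot\|_*$. For $A\subseteq\mathbb R^d$ write $A^t=A+tK$. Unless stated otherwise, $C,c>0$ depend only on $d$, and in particular not on the norm. They may change from line to line. Expectations of suprema are outer expectations where needed.

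### 2.1 Adversarial robustness

The data $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$, with $n\ge2$, are i.i.d. from a distribution $\mathcal P$ on $\mathbb X\times[0,1]$, where $\mathbb X\subseteq K$ is a Borel set. Any bounded support can be rescaled to this form. The empirical measure is $\mathcal P_n$. A predictor is any Borel function $f:\mathbb R^d\to[0,1]$; allowing other values cannot lower the loss. Its adversarial loss and risks are

$$\ell_\delta(f;x,y)=\sup_{\|\tilde x-x\|\le\delta}(f(\tilde x)-y)^2,\qquad R_\delta(f)=\mathcal P\ell_\delta(f),\qquad r_\delta(f)=\mathcal P_n\ell_\delta(f).$$

Up to an affine change, $\ell_\delta$ is the adversarial Gaussian negative log-likelihood. The optimal values over *all* predictors are $R^*_\delta=\inf_fR_\delta(f)$ and $r^*_\delta=\inf_fr_\delta(f)$. Both are nondecreasing in $\delta$, and $\mathbb E r^*_\delta\le R^*_\delta$. When the training and test radii differ, we call them $\delta$ and $\hat\delta$.

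### 2.2 Probabilistic inference

For a distribution $\rho$ over predictors, put $R_\delta(\rho)=\mathbb E_{f\sim\rho}R_\delta(f)$, and define $r_\delta(\rho)$ likewise. By convexity, $R_\delta(\rho)$ also bounds the adversarial risk of the posterior mean. For a prior $\pi$ and an inverse temperature $\lambda$, the Gibbs posterior is

$$q_{\delta,\lambda}(df)\propto e^{-\lambda nr_\delta(f)}\pi(df). \tag{1}$$

It minimizes $\lambda nr_\delta(\rho)+\mathrm{KL}(\rho\|\pi)$.

### 2.3 Caps of the perturbation ball

For $\|u\|_*=1$, the cap of depth $\epsilon\in(0,1]$ is $\mathrm{cap}(u,\epsilon)=\{x\in K:u^\top x\ge1-\epsilon\}$. Define

$$v(\epsilon)=\min_{\|u\|_*=1}\frac{\mathrm{vol}(\mathrm{cap}(u,\epsilon))}{\mathrm{vol}(K)},\qquad\omega(s)=\max\{\epsilon\le\tfrac12:v(\epsilon)\le s\}.$$

In convex geometry, $\omega(s)$ measures the gap between $K$ and its floating body.

**Lemma 2.1 (Caps).** Let $\epsilon,t\in(0,1]$.

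(a) $t^dv(\epsilon)\le v(t\epsilon)\le Ct^{(d+1)/2}v(\epsilon)$.

(b) For each unit vector $p$ there is a symmetric convex set $M$ with $\mathrm{vol}(M)\ge c\,v(\epsilon)\mathrm{vol}(K)$ such that $\|p+h\|\le1+\epsilon$ for all $h\in M$.

Part (b) is the classical comparison of caps with Macbeath regions (Ewald et al., 1970; Bárány and Larman, 1988). Both parts are proved in Appendix A. By (a), $v$ is continuous, so $v(\omega(s))=s$ whenever $\omega(s)<1/2$. Also, for $L\ge1$,

$$v(\epsilon)\le C\epsilon^{(d+1)/2},\qquad\omega(s)\ge c\min(1,s),\qquad\omega(Ls)\le CL^{2/(d+1)}\omega(s). \tag{2}$$

## 3 Adversarially robust Gaussian processes

Adversarial training over all functions is a finite convex problem. The next lemma is a regression version of the conflict-graph program of Bhagoji et al. (2021). We say that two inputs *conflict* if their distance is at most $2\delta$.

**Lemma 3.1 (Optimal robust loss).** For a distribution with masses $w_i>0$ on finitely many points $(x_i,y_i)$, the optimal adversarial risk is

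$$\min\Big\{\sum_iw_ie_i^2:\ e_i\ge0,\ \ e_i+e_j\ge|y_i-y_j|\text{ whenever }x_i,x_j\text{ conflict}\Big\}.$$

A continuous predictor attains it. For every $f$, the vector $e_i=\sqrt{\ell_\delta(f;x_i,y_i)}$ is feasible.

Fix a prior $\pi$ on continuous predictors that gives positive mass to every uniform neighborhood, on $2K$, of every continuous predictor. A Matérn or squared-exponential GP clipped to $[0,1]$ qualifies, since its reproducing kernel Hilbert space is dense (van der Vaart and van Zanten, 2008).

**Corollary 3.2 (Robust posterior).** For $\delta\le1$ there is a least integer $\lambda\ge1$ such that $q_\delta:=q_{\delta,\lambda}$ satisfies

$$r_\delta(q_\delta)\le r^*_\delta+1/n. \tag{3}$$

The proofs are in Appendix A. This posterior fits the attacked training data almost as well as any function can. Its generalization will come from the adversary and not from the prior.

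## 4 Adversarial generalization certificates and learning curves

### 4.1 Entropy of attacked sets

The inputs from which an attacker can reach a set $A$ form the set $A^\delta$. For $s<t$, let $H(s,t)$ be the logarithm of the least size of a family of Borel subsets of $\mathbb X$ with the following property: for every $A\subseteq\mathbb R^d$, some member $E$ satisfies

$$A^s\cap\mathbb X\subseteq E\subseteq A^t.$$

**Theorem 4.1 (Entropy of attacked sets).** For $d\ge2$, $t\le1$ and $\epsilon\le1/2$,

$$H((1-\epsilon)t,t)\le Ct^{-d}\frac{\epsilon}{v(\epsilon)}.$$

No regularity of $A$ is assumed. The right side is the volume of a shell of relative width $\epsilon$ divided by the volume of the smallest cap. The proof, in Appendix B, describes $A^t$ with a constant number of bits per cap.

### 4.2 Generalization certificate for any posterior

**Theorem 4.2 (Adversarial generalization of any posterior).** Let $d\ge4$, $\delta\le1$ and $\beta\in(0,1)$. Let $\epsilon\le1/2$ satisfy $n\delta^dv(\epsilon)\ge\log(n/\beta)$, and put $\hat\delta=(1-\epsilon)\delta$. For every $\mathcal P$, with probability at least $1-\beta$, all distributions $\rho$ over predictors satisfy

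$$R_{\hat\delta}(\rho)\le r_\delta(\rho)+C\epsilon\sqrt{1+S(\rho)},\qquad S(\rho)=\sup_{\epsilon\le t\le1/2}\frac{r_\delta(\rho)-r_{(1-t)\delta}(\rho)}{t}.$$

The certificate depends on the posterior only through its training losses. It covers (1) at any temperature, as well as Bayesian neural networks of any size. It is weak only when the training loss rises sharply just below the training radius.

By the bounded differences inequality, $R^*_{\hat\delta}\ge r^*_{\hat\delta}-\sqrt{\log(1/\beta)/(2n)}$ with probability at least $1-\beta$. With Lemma 3.1, the data therefore also certify the distance from the best robust predictor.

### 4.3 Learning curves of the robust posterior

**Theorem 4.3 (Bounded input density).** Let $d\ge4$ and $\delta\le1/2$. If $x$ has a density bounded by $B/\mathrm{vol}(K)$, then

$$\mathbb E\sup_f|R_\delta(f)-r_\delta(f)|\le CB\,\omega\Big(\frac1{n\delta^d}\Big),\qquad\mathbb ER_\delta(q_\delta)-R^*_\delta\le CB\,\omega\Big(\frac1{n\delta^d}\Big).$$

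The supremum is over all predictors, and the conditional law of the label is arbitrary. The density assumption can also be removed, if we average over the radius and train against a slightly stronger attack.

**Theorem 4.4 (Every distribution).** Let $d\ge4$, $\delta_*\le1/4$ and $\epsilon=\omega(2\log n/(n\delta_*^d))$. For every $\mathcal P$,

$$\frac1{\delta_*}\int_{\delta_*}^{2\delta_*}\Big(\mathbb ER_{\hat\delta}\big(q_{\hat\delta/(1-\epsilon)}\big)-R^*_{\hat\delta}\Big)\,d\hat\delta\le C\epsilon.$$

In particular, the expected excess risk is at most $C\epsilon/\eta$ for all but a fraction $\eta$ of the radii. The reason is that the curve $\delta\mapsto r^*_\delta$ is monotone and bounded, so it is rarely steep. Theorems 4.2–4.4 are proved in Appendix C.

### 4.4 Optimality

A learner is any possibly randomized map from data to predictors. It may know the norm and the test radius.

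**Theorem 4.5 (Lower bounds).** Let $d\ge2$, $\mathbb X=K$, $\delta\le1/80$ and $\epsilon=\omega(1/(n\delta^d))$. For every learner $\hat f$ the following hold.

(a) For some $\mathcal P$ with input density at most $4/\mathrm{vol}(K)$, we have $\mathbb ER_\delta(\hat f)-R^*_\delta\ge c\epsilon$.

(b) Allow real labels and predictions. There is $\theta^*$ with $\|\theta^*\|_*=1$, not depending on the learner, with the following property. For every $\sigma\ge0$, in the model $y=x^\top\theta^*+\mathcal N(0,\sigma^2)$, some input density bounded by $4/\mathrm{vol}(K)$ gives $\mathbb ER_\delta(\hat f)-R^*_\delta\ge c\delta^2\epsilon$.

(c) For some $\mathcal P$, we have $\delta^{-1}\int_\delta^{2\delta}(\mathbb ER_t(\hat f_t)-R^*_t)\,dt\ge c\epsilon$.

(d) For some $\mathcal P$, we have $\mathbb ER_\delta(\hat f)-R^*_\delta\ge1/8$.

Part (a) matches Theorem 4.3 in $n$, in $\delta$ and in the norm. Part (c) matches Theorem 4.4 up to $(\log n)^{2/(d+1)}$, by (2). Part (d) shows that the density bound and the averaging cannot both be dropped.

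Part (b) concerns the linear Gaussian model. Even when $\theta^*$ is known, the best robust predictor depends on where the inputs lie. Learning it is as hard, as a function of $n$, as it is for arbitrary bounded labels. The proof is in Appendix D.

## 5 Examples

The two corollaries below are proved in Appendix E.

**Corollary 5.1 ($\ell_p$ attacks).** For the $\ell_p$ norm, put $\alpha=\min(p,2)$ if $p<\infty$ and $\alpha=1$ if $p=\infty$. Then $\omega(s)\asymp s^{\alpha/(\alpha+d-1)}$ for $s\le1$, with constants depending on $d$ and $p$.

This gives Table 1. By Lemma 2.1(a), $\ell_2$ has the fastest rate among all norms, and $\ell_1$ and $\ell_\infty$ have the slowest.

**Corollary 5.2 (Intrinsic dimension).** Let the norm be Euclidean and let $\mathbb X=\psi([0,1]^m)\subseteq K$, where $m\ge3$ and $\psi$ is $C^2$ with first and second unit directional derivatives bounded by $L$. Then Theorems 4.2 and 4.4 hold with $d$ replaced by $m$ and $v(\epsilon)$ replaced by $\epsilon^{(m+2)/2}$. The constants depend only on $m$ and $L$.

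The resulting rate is $(\log n/(n\delta_*^m))^{2/(m+2)}$ in any ambient dimension.

**Other likelihoods.** The upper bounds extend to any loss $\ell(u,y)\in[0,1]$ that is convex and Lipschitz in $u\in[0,1]$, with constants depending on the Lipschitz constant. In Appendix C, one replaces $\Phi(a,b,y)$ by $\max\{\min_{u\ge a}\ell(u,y),\min_{u\le1-b}\ell(u,y)\}$. This covers generalized linear likelihoods with bounded parameters and responses.

The proofs use only property (3) of the posterior. They therefore apply to any approximate empirical minimizer over any class, with $R^*$ and $r^*$ taken over that class. Binary predictors with the loss $|u-y|$ give the same upper bounds for robust classification.

## 6 Discussion and Related Work

**Nonparametric adversarial regression.** Peng and Yang (2024, 2025) compare the attacked estimate with a smooth regression function. A recent preprint (arXiv:2612.32116) studies adversarial training of shallow networks under related criteria. We subtract the exact optimum $R^*_\delta$, which allows a vanishing rate at a fixed radius. To our knowledge, the minimax rate of this excess risk was not previously known for any norm.

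**The optimal adversarial risk.** Bhagoji et al. (2019) and Pydi and Jog (2020) characterize $R^*_\delta$ in classification through optimal transport. The closest precursor of our upper bounds is Jog (2021), who uses the surface area of parallel sets to bound the sample complexity of estimating this value. Surface area alone does not distinguish the exponents in Table 1.

**Tolerance.** Comparing risks at two nearby radii is the idea behind tolerant robust learning (Ashtiani et al., 2023). Bhattacharjee et al. (2023) use a random radius and the monotonicity of the optimal risk. We use both ideas. Those works concern VC classes, whereas our benchmark is the class of all functions at the test radius itself.

**Geometry and shape constraints.** For Euclidean balls and for cubes, Theorem 4.1 has the exponents known for convex sets and for lower layers (Dudley, 1974, 2014; Bronshtein, 1976). Its packing step follows the cap-covering method of Ewald et al. (1970) and Bárány and Larman (1988). The reduction from functions to sets in Theorem 4.3 follows Kur et al. (2019) and Han (2021). The rate $n^{-1/d}$ also occurs in isotonic regression (Han et al., 2019). The semiconcavity argument in Corollary 5.2 is familiar from empirical optimal transport (Hundrieser et al., 2024).

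**Limitations.** Our constants grow rapidly with the dimension, and we have not evaluated the certificate numerically. For $d=3$ the upper bounds hold with an extra factor $\log(1/\epsilon)$ (Appendix C). We do not determine the rate for $d\le2$. The learning curves are proved at the temperature of Corollary 3.2, and we make no claim about the cost of sampling from that posterior.

## 7 Conclusion

A test-time adversary limits how far any model can overfit the adversarial loss. The smallest caps of the perturbation ball quantify this limit. They give a certificate for every posterior and the minimax learning curve for every norm in dimension at least four. It remains open whether the logarithm in Theorem 4.4 is necessary, and how much a smooth input density improves the rate.

## References

- Ashtiani, Pathak and Urner (2023). Adversarially robust learning with tolerance. *ALT*.
- Bárány and Larman (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*.
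- Bhagoji, Cullina and Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Bhagoji, Cullina, Sehwag and Mittal (2021). Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*.
- Bhattacharjee, Hopkins, Kumar, Yu and Chaudhuri (2023). Robust empirical risk minimization with tolerance. *ALT*.
- Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*
- Devroye (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Dudley (2014). *Uniform Central Limit Theorems*, 2nd edition.
- Ewald, Larman and Rogers (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*.
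- Györfi, Kohler, Krzyżak and Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*.
- Han (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.*
- Han, Wang, Chatterjee and Samworth (2019). Isotonic regression in general dimensions. *Ann. Statist.*
- Hanneke and Shaeiri (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Hundrieser, Staudt and Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.*
- Jog (2021). Reverse Lebesgue and Gaussian isoperimetric inequalities for parallel sets with applications. *IEEE Trans. Inf. Theory*.
- Kneser (1951). Über den Rand von Parallelkörpern. *Math. Nachr.*
- Kur, Dagan and Rakhlin (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint.
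- Last and Penrose (2017). *Lectures on the Poisson Process*.
- Montasser (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- *On optimality of adversarial training for shallow ReLU networks in regression* (2026). arXiv:2612.32116.
- Peng and Yang (2024). Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.
- Peng and Yang (2025). Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv:2506.01267.
- Pydi and Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Sabanayagam, Tsuchida, Ong and Ghoshdastidar (2025). Generalization certificates for adversarially robust Bayesian linear regression. arXiv:2502.14298.
- van der Vaart and van Zanten (2008). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*.
- Xiao, Sun, Long and Su (2024). Bridging the gap: Rademacher complexity in robust and standard generalization. arXiv:2406.05372.
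- Yin, Ramchandran and Bartlett (2019). Rademacher complexity for adversarially robust generalization. *ICML*.

# Supplementary Material

## A Caps, shells and the robust posterior

We use two classical facts. A convex body $L$ with centroid $w$ satisfies $L-L\subseteq(d+1)(L-w)$ (Minkowski). A symmetric convex body $L$ admits an ellipsoid $\mathcal E$ with $L\subseteq\mathcal E\subseteq\sqrt d\,L$ (John).

### A.1 Proof of Lemma 2.1

**(a)** Shrinking $\mathrm{cap}(u,\epsilon)$ by the factor $t$ about a point $p\in K$ with $u^\top p=1$ maps it into $\mathrm{cap}(u,t\epsilon)$. This gives the lower bound.

For the upper bound we may assume $t\le1/16$. Let $G=\mathrm{cap}(u,\epsilon)$ have minimal volume, and take $p$ as above. By the two facts, there is a Euclidean norm $|\cdot|$ whose unit ball $\mathcal E$ contains $G-G$ and has volume at most $C\,\mathrm{vol}(G)$.

Let $q$ maximize $F(x)=u^\top x/\epsilon+|x-p|^2/4$ over $G$. From $F(q)\ge F(p)$ we get $u^\top q\ge1-\epsilon/4$. Hence $(1-3\epsilon/4)q\in G$, and so $|q|\le4/(3\epsilon)$.

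Let $g$ be the derivative of $F$ at $q$, so that $g^\top h=u^\top h/\epsilon+\langle q-p,h\rangle/2$. Maximality of $q$ gives

$$g^\top(q-x)\ge|x-q|^2/4\qquad(x\in G).$$

Since $G$ is a neighborhood of $q$ in $K$, the point $q$ maximizes $g^\top x$ over $K$. Thus $0<\|g\|_*=g^\top q\le2/\epsilon$.

Consider $G'=\{x\in K:g^\top(q-x)\le t\epsilon\,g^\top q\}$, which is a cap of depth $t\epsilon$. For $x\in G'\cap G$ we have

$$|x-q|\le\sqrt{8t},\qquad u^\top(q-x)/\epsilon\le2t+\sqrt{2t}<1/2.$$

So $G'$ does not meet the base $\{u^\top x=1-\epsilon\}$ of $G$, and by convexity $G'\subseteq G$. Therefore $G'$ lies in a $|\cdot|$-ball of radius $\sqrt{8t}$ and in a slab of $|\cdot|$-width at most $t\epsilon|q|\le4t/3$. Its volume is at most $Ct^{(d+1)/2}\mathrm{vol}(\mathcal E)$, which proves (a).

**(b)** Put $x=(1-\epsilon)p$ and $M=(K-x)\cap(x-K)$. Then $\|p+h\|\le1+\epsilon$ on $M$. Let $L$ be the polar body of $K-x$, with centroid $w$. Since $0\in L$,

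$$M^\circ=\mathrm{conv}(L\cup-L)\subseteq L-L\subseteq(d+1)(L-w).$$

So for $z\in K-x$ and $m\in M^\circ$ we have $w^\top z+m^\top z/(d+1)\le1$. If $w^\top z\ge0$, this forces $z\in(d+1)M$. Because $\|x\|=1-\epsilon$, the set $\{z\in K-x:w^\top z\ge0\}$ contains a translate of a cap of depth $\epsilon$. Hence $\mathrm{vol}(M)\ge(d+1)^{-d}v(\epsilon)\mathrm{vol}(K)$. ∎

### A.2 Volume of shells

The following inequality goes back to Kneser (1951) in the Euclidean case.

**Lemma A.1.** For bounded $A$ and $0<s<t$, we have $\mathrm{vol}(A^t\setminus A^s)\le d\,\frac{t-s}{t}\,\mathrm{vol}(A^t)$.

*Proof.* Let $A$ be finite. Assign each point of space to its nearest site in $A$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its site. Shrinking each cell about its site by $s/t$ gives $\mathrm{vol}(A^s)\ge(s/t)^d\mathrm{vol}(A^t)$. For general $A$, take a finite $A_0\subseteq A\subseteq A_0^\eta$ and let $\eta\to0$. Finally, use $1-(s/t)^d\le d(1-s/t)$. ∎

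### A.3 Proofs of Lemma 3.1 and Corollary 3.2

If $x_i$ and $x_j$ conflict, their perturbation balls share a point. So the root losses of any $f$ are feasible.

Conversely, let $e$ be feasible. Choose $\eta>0$ so that all nonconflicting pairs are more than $2\delta+\eta$ apart, and set

$$f(x)=\max_i\big(y_i-e_i-(\|x-x_i\|-\delta)_+/\eta\big)_+.$$

On the ball around $x_j$ we have $f\ge y_j-e_j$. On the same ball, each conflicting index contributes at most $y_j+e_j$, and each other index contributes zero. Hence $\ell_\delta(f;x_j,y_j)\le e_j^2$, which proves the lemma.

For the corollary, take a uniform neighborhood $U$ of a continuous minimizer on which $r_\delta\le r^*_\delta+1/(2n)$. Comparing $q_{\delta,\lambda}$ with $\pi(\cdot\mid U)$ in the variational objective gives

$$r_\delta(q_{\delta,\lambda})\le r^*_\delta+\frac1{2n}+\frac{\log(1/\pi(U))}{\lambda n}.$$

So (3) holds for large $\lambda$. ∎

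## B Proof of Theorem 4.1

Normalize $\mathrm{vol}(K)=1$ and fix $\Gamma\ge1$. Let $\mathcal H(r,\epsilon)$ be the logarithm of the least size of a family of compact sets such that, for every finite $A\subseteq\Gamma K$, some member lies between $A^r$ and $A^{r+\epsilon}$. Rounding $A$ to an $\epsilon/2$-net gives

$$\mathcal H(r,\epsilon)\le(1+4\Gamma/\epsilon)^d. \tag{4}$$

The main step doubles the precision while increasing the radius slightly.

**Lemma B.1.** If $r\ge1/2$, $r+3s\le1$ and $3\epsilon\le s$, then

$$\mathcal H(r+3s,\epsilon)\le\mathcal H(r,2\epsilon)+\frac{C\Gamma^d\epsilon}{s^dv(\epsilon)}.$$

*Proof.* Put $\gamma=\epsilon/6$. For each unit vector $p$, take $M$ from Lemma 2.1(b) at depth $\gamma$, and put $Q_p=(s/2)M$. Then $\mathrm{vol}(Q_p)\ge\nu:=cs^dv(\epsilon)$, and

$$\|\tau p+h\|\le\tau+\gamma\qquad\text{for }\tau\ge s,\ h\in2Q_p. \tag{5}$$

*Step 1: tubes.* Fix a finite $A$. Let $D(x)$ be the distance from $x$ to $A$, and let $X=\{x:r+2s\le D(x)\le r+3s\}$. For $x\in X$ choose a nearest $a\in A$, put $p=(x-a)/D(x)$, and define

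$$T_x(\tau)=a+\tau p+Q_p,\qquad r\le\tau\le r+s.$$

For $z\in T_x(\tau)$, inequality (5) gives $\|z-a\|\le\tau+\gamma$ and $\|x-z\|\le D(x)-\tau+\gamma$. Since $D$ is 1-Lipschitz,

$$|D(z)-\tau|\le\gamma. \tag{6}$$

*Step 2: packing.* Choose a maximal collection $x_1,\dots,x_k\in X$ whose slices $T_{x_i}(r+s)$ are disjoint. By (6) and Lemma A.1, $k\le C\Gamma^d\epsilon/\nu$. Write $Z_i=T_{x_i}(r)$.

For any $x\in X$, the slice $T_x(r+s)$ meets some $T_{x_i}(r+s)$ at a point $w$. Then *every* $z\in Z_i$ satisfies, by (5),

$$\|x-z\|\le\|x-w\|+\|w-z\|\le(2s+\gamma)+(s+\gamma). \tag{7}$$

*Step 3: locating the slices.* Take an optimal family for $\mathcal H(r,2\epsilon)$, and let $E$ be a member with $A^r\subseteq E\subseteq A^{r+2\epsilon}$. Define

$$\Lambda(E)=E^\gamma\cap(\mathbb R^d\setminus E)^{3\epsilon}.$$

On this set $r-3\epsilon<D\le r+2\epsilon+\gamma$, so its volume is at most $C\Gamma^d\epsilon$.

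It contains every $Z_i$. Indeed, let $z\in Z_i$, and let $p$ be the direction of that tube. By (6), $z\in A^{r+\gamma}\subseteq E^\gamma$. Also $z+3\epsilon p\in T_{x_i}(r+3\epsilon)$, so this point has $D>r+2\epsilon$ and lies outside $E$.

*Step 4: a random set.* Without reference to $A$, draw $E$ uniformly from the family, and then draw a Poisson process $\Pi$ of intensity $1/\nu$ on $\Lambda(E)$. Output

$$W=E^{2s}\cup\Pi^{3s+2\gamma}.$$

Suppose that $E$ is the member from Step 3, that $\Pi\subseteq\bigcup_iZ_i$, and that $\Pi$ meets each $Z_i$. Then $E^{2s}$ covers $A^{r+2s}$ and lies in $A^{r+3s}$. The second part of $W$ covers $X$ by (7), and lies in $A^{r+3s+3\gamma}$ by (6). Hence

$$A^{r+3s}\subseteq W\subseteq A^{r+3s+3\gamma}. \tag{8}$$

Increasing events of a Poisson process are positively correlated (the Harris–FKG inequality; Last and Penrose, 2017), and its restrictions to disjoint sets are independent. So (8) has probability at least

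$$e^{-\mathcal H(r,2\epsilon)}\,e^{-\mathrm{vol}(\Lambda(E))/\nu}(1-e^{-1})^k\ \ge\ \exp\big(-\mathcal H(r,2\epsilon)-C\Gamma^d\epsilon/\nu\big)=:\kappa.$$

*Step 5: a deterministic family.* Call $A$ and $A'$ linked if some set $W$ satisfies (8) for both. Unlinked sets have disjoint success events, so a maximal pairwise unlinked collection has at most $1/\kappa$ members. Every $A$ is linked to some member $A'$, and then

$$A^{r+3s}\subseteq(A')^{r+3s+3\gamma}\subseteq A^{r+3s+6\gamma}.$$

Since $6\gamma=\epsilon$, the lemma follows. ∎

We now iterate. Put $\epsilon_i=2^i\epsilon$, $s_i=1/(12(i+1)^2)$, $r_0=1$ and $r_{i+1}=r_i-3s_i$. All the $r_i$ exceed $1/2$. Let $I\le\log_2(1/\epsilon)$ be the first index with $3\epsilon_I>s_I$. Apply Lemma B.1 for $i<I$ and (4) at $i=I$:

$$\mathcal H(1,\epsilon)\le C\Gamma^d\Big((I+1)^{2d}+\sum_{i<I}(i+1)^{2d}\frac{\epsilon_i}{v(\epsilon_i)}\Big).$$

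By Lemma 2.1(a), $\epsilon_i/v(\epsilon_i)\le C2^{-i(d-1)/2}\epsilon/v(\epsilon)$. By (2), $(I+1)^{2d}\le C\epsilon^{-1/2}\le C\epsilon/v(\epsilon)$. Hence

$$\mathcal H(1,\epsilon)\le C\Gamma^d\epsilon/v(\epsilon).$$

For an arbitrary $A\subseteq\Gamma K$, choose a finite $A_0\subseteq A\subseteq A_0^{\epsilon/2}$ and a member $E$ between $A_0^1$ and $A_0^{1+\epsilon/2}$. Then $A^1\subseteq E^{\epsilon/2}\subseteq A^{1+\epsilon}$. Halving $\epsilon$ changes the bound only by a constant.

In the theorem, only $A\cap2K$ matters, because $\mathbb X\subseteq K$ and $t\le1$. Rescale so that $(1-\epsilon)t$ becomes $1$, take $\Gamma=4/t$, and intersect the members with $\mathbb X$. Since $(1+\epsilon)(1-\epsilon)\le1$, the theorem follows. ∎

## C Proofs of the theorems in Sections 4.2 and 4.3

Write $f^{[t]}(x)=\sup_{\|\tilde x-x\|\le t}f(\tilde x)$, so that $\{f^{[t]}>u\}=\{f>u\}^t$. Then

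$$\ell_t(f;x,y)=\Phi\big(f^{[t]}(x),(1-f)^{[t]}(x),y\big),\qquad\Phi(a,b,y)=\max\{(a-y)_+,(b-1+y)_+\}^2.$$

On $[0,1]^2$, the function $\Phi$ is nondecreasing in $(a,b)$ and 2-Lipschitz for the maximum norm.

Given $\epsilon\le1/2$, let $J$ be the largest integer with $2^J\epsilon\le1/2$. Put $\delta_{-1}=\delta$. For $0\le j\le J$ put $\delta_j=(1-2^j\epsilon)\delta$ and $H_j=H(\delta_j,\delta_{j-1})$. Since $\delta_j\le(1-2^{j-1}\epsilon)\delta_{j-1}$, Theorem 4.1, Lemma 2.1(a) and (2) give, for $d\ge4$,

$$1+H_j\le C\delta^{-d}\frac{2^j\epsilon}{v(2^j\epsilon)}\le C\,2^{-3j/2}\frac{\epsilon}{\delta^dv(\epsilon)}. \tag{9}$$

### C.1 Any posterior (Theorem 4.2)

**Lemma C.1.** Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that $H\ge1$ and that, for each $k\ge1$, the class has a uniform $2^{-k}$-cover of size at most $\exp(2^kH)$. Fix $a\in(0,1]$. With probability at least $1-\beta$, all $h\in\mathcal F$ satisfy

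$$\mathcal Ph\le(1+a)\mathcal P_nh+C\,\frac{H\log n+\log(1/\beta)}{an},$$

where $C$ is an absolute constant.

*Proof.* For a fixed function $\xi$ with values in $[0,b]$, we have $e^{-a\xi/b}\le1-(1-e^{-a})\xi/b$. Markov's inequality and $1-e^{-a}\ge a/(1+a)$ give, with probability at least $1-e^{-u}$,

$$\mathcal P\xi\le(1+a)\mathcal P_n\xi+\frac{2bu}{an}. \tag{10}$$

Shift the elements of the $2^{-k-1}$-covers down and take running maxima. This gives approximations $0=h_0\le h_1\le\dots\le h$ with $h-h_k\le2^{-k}$. The increment $h_k-h_{k-1}$ takes values in $[0,2^{1-k}]$ and ranges over at most $\exp(2^{k+2}H)$ functions.

Apply (10) to all these increments with $u=2^{k+2}H+k+\log(1/\beta)$, and sum over $k\le\lceil\log_2n\rceil$. The total failure probability is less than $\beta$, and the remainder is at most $1/n$. ∎

*Approximating the attacked predictor.* Fix $f$ and $j$. For each $u$, choose a set $E(u)$ from the family defining $H_j$ with

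$$\{f>u\}^{\delta_j}\cap\mathbb X\subseteq E(u)\subseteq\{f>u\}^{\delta_{j-1}}.$$

For $x\in\mathbb X$, run a binary search on $[0,1]$. At the current midpoint $u$, keep the upper half if $x\in E(u)$, and otherwise keep the lower half. The left endpoint never exceeds $f^{[\delta_{j-1}]}(x)$, and the right endpoint is never below $f^{[\delta_j]}(x)$. So the limit lies between these two values. The first $k$ steps, for all $x$, are determined by $2^k-1$ members of the family.

Do the same for $1-f$, and insert the two limits into $\Phi$. This yields a function $g_j$ with

$$\ell_{\delta_j}(f)\le g_j\le\ell_{\delta_{j-1}}(f).$$

As $f$ varies, these functions have a uniform $2^{-k}$-cover of size at most $\exp(2^{k+1}H_j)$.

*Summing over radii.* Put $g_{J+1}=0$ and $H_{J+1}=0$. The differences $g_j-g_{j+1}$ take values in $[0,1]$, and they satisfy the hypothesis of Lemma C.1 with $H=1+4(H_j+H_{j+1})$.

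Apply that lemma with $a=\zeta2^{-5j/4}$, for each $j\le J$ and each $\zeta\in\{1,1/2,\dots,2^{-J-2}\}$, with failure probability $\beta/(J+3)^2$. By (2) and the condition on $\epsilon$, we have $1/\epsilon\le Cn$, so $\log(J+3)\le C\log n$. By (9), the complexity terms for a given $\zeta$ sum to at most

$$C\,\frac{\log(n/\beta)}{n\delta^dv(\epsilon)}\cdot\frac\epsilon\zeta\sum_j2^{-j/4}\le\frac{C\epsilon}\zeta.$$

We have $R_{\hat\delta}(f)\le\mathcal Pg_0$ and $\mathcal P_ng_0\le r_\delta(f)$. Hence, for all $f$ and $\zeta$ simultaneously,

$$R_{\hat\delta}(f)\le r_\delta(f)+\zeta\sum_{j=0}^J2^{-5j/4}\,\mathcal P_n(g_j-g_{j+1})+\frac{C\epsilon}\zeta.$$

For $j<J$, the empirical difference is at most $r_\delta(f)-r_{\delta_{j+1}}(f)$, whose mean under $\rho$ is at most $2^{j+1}\epsilon S(\rho)$. For $j=J$ it is at most $1\le2^{J+2}\epsilon$. Therefore

$$R_{\hat\delta}(\rho)\le r_\delta(\rho)+C\epsilon\big(\zeta(1+S(\rho))+1/\zeta\big).$$

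Since $S(\rho)\le1/\epsilon$, some permitted $\zeta$ is within a factor two of $(1+S(\rho))^{-1/2}$. ∎

### C.2 Bounded input density (Theorem 4.3)

Let $\epsilon=\omega(1/(n\delta^d))$. As $B\ge1$, we may assume $\epsilon<1/2$. Then (9) reads $1+H_j\le Cn\epsilon2^{-3j/2}$.

Let $\sigma_i$ be independent random signs. Apply symmetrization and the contraction inequality to $\Phi$, using $\max(a,b)=(a+b+|a-b|)/2$. Then write $f^{[\delta]}=\int_0^1\mathbf 1_{\{f>u\}^\delta}\,du$. This gives

$$\mathbb E\sup_f|R_\delta(f)-r_\delta(f)|\le C\,\mathbb E\sup_{A\subseteq2K}\Big|\frac1n\sum_i\sigma_i\mathbf 1_{A^\delta}(x_i)\Big|.$$

For each $A$ and $0\le j\le J$, choose $E_j$ from the family defining $H_j$, and put $E_{J+1}=\emptyset$. Also choose $E_{-1}$ from the family defining $H(\delta,\delta/(1-\epsilon))$, which is at most $Cn\epsilon$. Then

$$E_{-1}\supseteq A^\delta\cap\mathbb X\supseteq E_0\supseteq\dots\supseteq E_{J+1}.$$

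For $-1\le j\le J$, Lemma A.1 gives $\mathcal P(E_j\setminus E_{j+1})\le CB2^j\epsilon$; for $j=J$ this is trivial. These differences range over at most $\exp(Cn\epsilon2^{-3j/2})$ sets.

For at most $e^H$ sets of probability at most $m$, with $H\ge1$, Bernstein's inequality gives

$$\mathbb E\max_E\Big|\frac1n\sum_i\sigma_i\mathbf 1_E(x_i)\Big|\le C\Big(\sqrt{\frac{mH}n}+\frac Hn\Big),\qquad\mathbb E\max_E\mathcal P_n(E)\le C\Big(m+\frac Hn\Big).$$

Split $A^\delta\cap\mathbb X$ into the sets $E_j\setminus E_{j+1}$ for $j\ge0$ and a remainder inside $E_{-1}\setminus E_0$. By the first bound, the former contribute at most $C\sqrt B\,\epsilon\sum_j2^{-j/4}$. By the second, the remainder contributes at most $CB\epsilon$. This proves the first claim.

The second claim follows from (3), from $\mathbb Er^*_\delta\le R^*_\delta$, and from $1/n\le C\epsilon$. ∎

### C.3 Every distribution (Theorem 4.4)

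We may assume $\epsilon<1/2$. Let $\hat\delta$ be uniform on $[\delta_*,2\delta_*]$, and put $\delta=\hat\delta/(1-\epsilon)\le4\delta_*$. For each value of $\hat\delta$, Theorem 4.2 applies with $\beta=1/n$. By (3) and $r_t(q_\delta)\ge r^*_t$,

$$S(q_\delta)\le\frac1{n\epsilon}+S^*(\delta),\qquad S^*(\delta)=\sup_{0<t\le1/2}\frac{r^*_\delta-r^*_{(1-t)\delta}}t.$$

Taking expectations over the data and using $1/n\le C\epsilon$ gives

$$\mathbb ER_{\hat\delta}(q_\delta)-R^*_{\hat\delta}\le(R^*_\delta-R^*_{\hat\delta})+C\epsilon\,\mathbb E\sqrt{1+S^*(\delta)}.$$

We have $\delta\le\hat\delta+4\epsilon\delta_*$, and $R^*$ is monotone with values in $[0,1]$. So the first term has mean at most $4\epsilon$ over $\hat\delta$.

For the second term, fix the data. If $S^*(\delta)>u$, then $\delta$ is the right endpoint of an interval on which $r^*$ increases by more than $u/(4\delta_*)$ times the length. Disjoint intervals of this kind have total length at most $4\delta_*/u$. By the Vitali covering lemma, $\Pr_{\hat\delta}(S^*(\delta)>u)\le20/u$. Hence the mean of $\sqrt{1+S^*(\delta)}$ over $\hat\delta$ is bounded by an absolute constant, for every dataset. ∎

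**The case $d=3$.** Here (9) holds with $2^{-j}$ in place of $2^{-3j/2}$. Use $a=\zeta2^{-j}$ in C.1. Each sum $\sum_j2^{-j/4}$ above then becomes $J+1\le C\log(1/\epsilon)$.

## D Proof of Theorem 4.5

**A packing.** Let $G=\mathrm{cap}(u,\epsilon)$ have minimal volume, let $p\in K$ satisfy $u^\top p=1$, and put $\Delta=G-G$. Then $\epsilon p\in\Delta\subseteq2K$, we have $|u^\top h|\le\epsilon$ on $\Delta$, and

$$\mathrm{vol}(G)\le\mathrm{vol}(\Delta)\le(d+1)^d\,\mathrm{vol}(G).$$

Let $\Sigma=\{z\in K/2:u^\top z\in20\delta\mathbb Z\}$, a union of parallel *sheets*. Choose a maximal collection $z_1,\dots,z_k\in\Sigma$ with $z_i-z_j\notin4\delta\Delta$ for $i\ne j$. The sets $z_i+5\delta\Delta$ cover $\Sigma+[0,\epsilon\delta]p$. This set has volume at least $(\epsilon/20)\mathrm{vol}(K/4)$, because $\Sigma+[0,20\delta)p\supseteq K/4$. Hence

$$k\ge\frac{c\epsilon}{\delta^dv(\epsilon)}\ge cn\epsilon. \tag{11}$$

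**Testing.** We use Assouad's argument. The distributions will be indexed by independent fair bits, and flipping one bit will move a mass $\mu\le1/(2n)$. The two sample laws are then within total variation $1/2$. Suppose that, under the two values of a bit, the nonnegative losses of any predictor sum to at least $L$. Then the learner's expected loss, averaged over the bits, is at least $L/4$.

### D.1 Parts (a), (b) and (d)

For $b\in\{0,1\}$ put $Q_i^b=z_i+2b\delta p+(\delta/2)\Delta$. Sets belonging to different sheets are more than $2\delta$ apart.

For $i\ne j$ on the same s\heet, no point of $Q_i^1$ conflicts with a point of $Q_j^0$. Indeed, their difference is $w=z_i-z_j+2\delta p+h$ with $h\in\delta\Delta$, and $u^\top w\ge2\delta(1-\epsilon)$. If $\|w\|\le2\delta$, then $w\in2\delta G$. This forces $z_i-z_j\in3\delta\Delta$, a contradiction.

Given bits $b_1,\dots,b_k$, put mass $\mu=(\delta/2)^dv(\epsilon)\le1/(2n)$ uniformly on each $Q_i^{b_i}$. These sets are disjoint and lie in $(1/2+3\delta)K$, and the density on them is at most $1/\mathrm{vol}(K)$. Spread the remaining mass uniformly on $K\setminus\frac34K$, which is more than $2\delta$ away. The resulting density is at most $4/\mathrm{vol}(K)$, and $k\mu\ge c\epsilon$ by (11).

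Whatever the value of $b_i$, the attacker can translate $Q_i^{b_i}$ onto $Q_i^0+\delta p$. Let $\tilde x_i$ be uniform on this last set.

**(a)** Label $Q_i^{b_i}$ by $b_i$, and label all other inputs by $0$. Opposite labels never conflict, so $R^*_\delta=0$. Every $f$ satisfies

$$R_\delta(f)\ge\mu\sum_i\mathbb E(f(\tilde x_i)-b_i)^2.$$

The testing argument with $L=1/2$ gives an average risk of at least $k\mu/8\ge c\epsilon$.

**(b)** Take $\theta^*=u$. Given $f$, define $f^\circ$ to equal $u^\top z_i+2b_i\delta$ on $(Q_i^{b_i})^\delta$ for each $i$, and to equal $f$ elsewhere. This is consistent, because neighborhoods that meet have the same sheet and the same bit.

The two predictors have equal losses on $K\setminus\frac34K$. On $Q_i^{b_i}$, the expected loss of $f^\circ$ is at most $\sigma^2+\delta^2\epsilon^2/4$. The expected loss of $f$ there is at least

$$\sigma^2+\mathbb E\big(f(\tilde x_i)-u^\top\tilde x_i-(2b_i-1)\delta\big)^2.$$

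Use $R^*_\delta\le R_\delta(f^\circ)$ and the testing argument with $L=2\delta^2$. The average excess risk is at least $k\mu\delta^2(1/2-1/16)\ge c\delta^2\epsilon$.

**(d)** Repeat (a) with a depth so small that $k\ge2n$, which is possible by (2) and the first inequality in (11). Take $\mu=1/k$. The average excess risk is at least $1/8$. ∎

### D.2 Part (c)

Put $h=\epsilon\delta/2$, $M=\lfloor8/\epsilon\rfloor+1$ and $\mu=\min\{1/(4kM),1/(2n)\}$. By (11), $k\mu\ge c\epsilon$. *Column* $i$ has total mass $1/k$ and consists of the following atoms:

- a *probe* at $z_i+hp$, with label $0$ and mass $\mu$;
- for $2\le m\le M$, a *positive* atom at $z_i+mhp$, with label $1$ and mass $b_{im}\mu$, where $b_{im}$ is a fair bit;
- a *base* at $z_i$, with label $0$ and the remaining mass, which is at least $3M\mu$.

Fix $t\in[\delta,2\delta]$ and consider conflicts at radius $t$. Call a positive atom *low* if $mh\le2t$, and *critical* if $m=\lfloor2t/h\rfloor+1$.

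*The conflicts.* Columns on different sheets do not conflict. Suppose that a positive atom conflicts with the base or probe of another column on its sheet. Their difference is $w=z_i-z_j+sp$, where $s\in\{mh,(m-1)h\}$ and $s\le2t$. If $s\ge2t(1-\epsilon)$, then both $w$ and $sp$ lie in $2tG$, so $z_i-z_j\in4\delta\Delta$. This is impossible. Hence $mh<2t(1-\epsilon)+h\le2t$, and the atom is low.

Among pairs with opposite labels, the conflicts are therefore as follows. Every low atom conflicts with its own base. A critical atom conflicts only with its own probe. The other positive atoms conflict with nothing.

*The optimum.* Let $e^*$ solve the program of Lemma 3.1 at radius $t$. We claim that $e^*\le1/4$ at all bases. Lower each larger base value to $1/4$, and raise the value of each low atom to at least $3/4$. This preserves feasibility, and it changes nothing in columns whose base value was at most $1/4$.

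Consider a column whose base value was $1/4+\eta$ with $\eta>0$. Its low atoms had values at least $3/4-\eta$, so raising them costs at most $\frac32M\mu\eta$. Lowering the base saves at least $3M\mu(\eta/2+\eta^2)$, which is strictly more. This proves the claim, and so all low atoms have $e^*\ge3/4$.

If the critical atom of a column is absent, its probe therefore has $e^*\le1/4$. If it is present, the probe has $e^*\ge1/2$: otherwise, setting both of their values to $1/2$ would be feasible and cheaper.

*The excess risk.* Let $e(f)$ be the vector of root losses of $f$. It is feasible, and $e^*$ is the point of least weighted norm in the convex feasible set. Hence

$$R_t(f)-R^*_t\ge\mu\sum_{\text{probes }x}\big(e_x(f)-e^*_x\big)^2.$$

For fixed $f$, the value $e_x(f)$ does not depend on the bits. Flipping the critical bit of a column changes $e^*_x$ at its probe by at least $1/4$. The testing argument with $L=1/32$ gives an average excess risk of at least $k\mu/128\ge c\epsilon$.

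This holds for every $t\in[\delta,2\delta]$ with the same random distribution. Integrating over $t$ and then fixing the bits proves (c). ∎

## E Proofs for Section 5

**Corollary 5.1.** We show that $v(\epsilon)\asymp\epsilon^{1+(d-1)/\alpha}$. For the upper bound, use the cap $\{x_1\ge1-\epsilon\}$ if $p\le2$, use (2) if $2\le p<\infty$, and use the cap at a vertex, in the diagonal direction, if $p=\infty$.

For $p\in\{1,\infty\}$, the lower bound is Lemma 2.1(a). For other $p$, the gradient of $\|x\|_p^p$ is $(\alpha-1)$-Hölder on bounded sets. So if $\|x\|_p=\|u\|_*=u^\top x=1$ and $h\in u^\perp$ is bounded, then $\|x+h\|_p\le1+C\|h\|_2^\alpha$. Thus $\mathrm{cap}(u,\epsilon)$ contains

$$\{(1-s)(x+h):\ \epsilon/2\le s\le\epsilon,\ h\in u^\perp,\ \|h\|_2\le c\epsilon^{1/\alpha}\},$$

which has the required volume. ∎

**Corollary 5.2.** For nonempty $A\subseteq2K$, put $F_A(z)=\inf_{a\in A}\|\psi(z)-a\|_2^2$. Each function in this infimum has gradient bounded by $6L$ and Hessian at most $(2L^2+6L)I$. So $(L^2+3L)\|z\|_2^2-F_A(z)$ is convex, bounded and Lipschitz, with constants depending only on $m$ and $L$. By Bronshtein (1976), such functions on $[0,1]^m$ have a uniform $\eta$-cover of size $\exp(C\eta^{-m/2})$.

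Given $s<t\le1$, take $\eta=(t^2-s^2)/3$, and let $\hat F$ be the resulting approximation of $F_A$. The set $\psi(\{\hat F\le(s^2+t^2)/2\})$ lies between $A^s\cap\mathbb X$ and $A^t$. Hence

$$1+H_j\le C\delta^{-m}(2^j\epsilon)^{-m/2}.$$

For $m\ge3$, this is (9) with the stated replacements. Appendices C.1 and C.3 use the geometry only through (9) and the bound $1/\epsilon\le Cn$, which also holds here. ∎
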